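# Graphical rules for determining which measures of mean treatment effect survive selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur and Shpitser gave two graphical rules under which a selected-sample analysis has neither internal bias nor net-external bias on any scale. When the rules fail, a particular effect measure, such as the odds ratio, may still be unbiased. We determine all such exceptions for causal graphs with finite-valued variables and independent errors. We assume that treatment does not affect the adjusted covariates and that some directed path from treatment to outcome avoids the selection indicator. An effect measure may be any continuous function of the treatment-specific mean outcomes, evaluated when those means are distinct.

For net-external bias there are six classes of graphs. What survives selection is, respectively, (1) everything, (2) odds ratios, (3) cross-ratios and the ranking of treatments, (4) ratios of differences, (5) cross-ratios and the ranking up to reversal, or (6) nothing. The class can be read from the graph after cutting it at certain binary variables, which need not be measured. Internal bias has no such exceptions, and no graph in this setting forces the two biases to be nonzero and cancel.

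**Key words:** causal inference; cross-ratio; dose–response; net treatment difference; odds ratio; selection bias.

## Introduction

Mathur and Shpitser [1] split the bias of a selected-sample analysis into two parts. *Internal bias* separates the naive contrast from the net treatment difference, which compares the people who would be selected under one treatment with those who would be selected under another. *Net-external bias* separates the net treatment difference from the general-population effect. Each part has a graphical rule that makes it vanish on every scale. Those authors remark that an estimand can be unbiased on a particular scale even when the rules fail, and they mention the odds ratio. We ask what else can survive.

The odds ratio is well understood. Its invariance under outcome-dependent sampling is classical [2], and graphical conditions for it are available [3–6], as are conditions for preserving the causal null [3, 7]. For that one sampling design, the odds ratio and the logit link have uniqueness theorems [8, 9]. Other work asks when a whole interventional distribution can be recovered from selected data [10, 11]. These results start from a given target or a given design. To our knowledge, the surviving measures have not been classified over all graphs.

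Under the assumptions stated in the abstract, we give such a classification. Besides the familiar possibilities of everything, odds ratios and nothing, there are exactly three more. They arise when treatment acts through a binary variable. We also determine which measures the naive analysis gets right for each of the three main estimands of Mathur and Shpitser.

Two ingredients are old: associations multiply along a chain of binary variables [12], and a hidden variable with few levels limits the rank of a probability table [13]. These suggest looking for a binary variable that d-separates treatment from outcome and selection. That condition turns out to be sufficient but not necessary. The exact rule also covers cases that resemble Verma constraints [14].

## Net treatment differences with several treatment levels

We adapt the workplace example of reference 1. A company compares four ways of announcing a program ($A$). The announcement matters only through whether an employee enrolls ($M$). The outcome $Y$ is a year without sick leave, and staying with the company ($R=1$) depends on both $M$ and $Y$.

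Suppose that the four enrollment rates are 0.2, 0.4, 0.6 and 0.8, and that $P(Y=1\mid M)=0.2+0.4M$. Let the retention probabilities for $(M,Y)=(0,0),(0,1),(1,0),(1,1)$ be 0.05, 0.8, 0.7 and 0.2. The mean outcomes are then:

| Announcement | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| General population | 0.280 | 0.360 | 0.440 | 0.520 |
| Employees who stay | 0.633 | 0.514 | 0.425 | 0.356 |

Every risk difference, log risk ratio and log odds ratio has the wrong sign among those who stay. Yet the *cross-ratio*

$$\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_4)(x_2-x_3)}$$

equals $4/3$ in both rows. The graph forces this agreement, whatever the retention probabilities and whether or not enrollment is recorded.

## Setting and notation

Let $G$ be a directed acyclic graph containing a treatment $A$ with levels $1,\dots,n$, an outcome $Y$, a binary selection indicator $R$, and a set $Z$ of other variables used as covariates. Further nodes, including common causes, may be unmeasured. Each node has a specified finite number of levels, at least two. A binary outcome is coded 0 and 1, and the levels of any other outcome may carry arbitrary real values. Throughout, we assume that:

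1. No member of $Z$ is a descendant of $A$.
2. Some directed path from $A$ to $Y$ avoids $R$.

We call $R$ *affected* if it is a descendant of $A$. Each node counts as its own ancestor.

Fix a stratum $z$. A *model* is a nonparametric structural equation model with independent errors on $G$ such that $P(A=a,R=1,Z=z)>0$ for all $a$. An equation may ignore some of its arguments.

### Estimands of interest

Consider four *curves*, each a vector indexed by $a$:

$$
\begin{aligned}
\mu_a&=E[Y(a)\mid z], &\qquad \nu_a&=E[Y(a)\mid R(a)=1,z],\\
\eta_a&=E[Y(a)\mid R=1,z], &\qquad \bar y_a&=E[Y\mid A=a,R=1,z].
\end{aligned}
$$

Differences between two entries give, in order, the general-population effect $\delta$, the net treatment difference $\delta_{R(a)}$, the effect in the factual selected sample $\delta_R$, and the naive estimand $\Delta_R$ of reference 1.

### Effect measures

Let $\mathcal X$ be the set of vectors with distinct entries, in $(0,1)^n$ for a binary outcome and in $\mathbb R^n$ otherwise. An *effect measure* is a continuous function $T:\mathcal X\to\mathbb R$. Because ties are excluded, the sign of a contrast is an effect measure.

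We say that $T$ is *preserved* between two of the curves if it takes the same value on both in every model in which both lie in $\mathcal X$. By continuity, it would make no difference to allow only strictly positive models. Constant measures are always preserved.

For $x\in\mathcal X$ and $t>0$, define the standardized curve and the *tilt* by

$$\tilde x=\frac{x-\min x}{\max x-\min x},\qquad h_t(p)=\frac{tp}{1-p+tp}.$$

A tilt multiplies odds by $t$ and is applied entrywise.

## Gates and the cut graph

The rules of Mathur and Shpitser are d-separations in the single-world intervention template $G(a)$ [15]:

$$Y(a)\perp\!\!\!\perp A\mid R(a),Z, \tag{C1}$$

$$Y(a)\perp\!\!\!\perp R(a)\mid Z. \tag{C2}$$

Their Propositions 1–4, which hold on every scale, give three facts. C1 implies $\bar y=\nu$. C2 implies $\nu=\mu$. If C1 holds and either $R$ is unaffected or C2 holds, then $\bar y=\eta$.

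Our rules need one more graph. If $Y$ is not binary, first give it a new binary child and treat that child as $Y$.

A **gate** is a binary node, other than $A$, that lies on every directed path from $A$ to $Y$ and on every directed path from $A$ to $R$. The outcome can be a gate. By assumption 2, $R$ cannot. The **cut graph** is constructed in two steps:

1. Delete the arrows into $A$, and then keep only the ancestors of $Y$, $R$ and $Z$. Call the result $H$.
2. Delete the arrows out of $Z$ and out of every gate.

Two nodes are **linked** if a path joins them in the cut graph, regardless of arrow directions. The **ends** are $R$ and, unless it is a gate, $Y$. The new rules are:

> **(C3)** No end is linked to $A$.
>
> **(C4)** No end is linked to $A$, to a gate, or to another end.

## Graphical rules for each effect measure

**Table 1.** The six classes. In classes II–VI, C2 fails.

| Class | Rule | Relation between $\mu$ and $\nu$ | Preserved measures are the functions of |
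|---|---|---|---|
| I | C2 holds | $\nu=\mu$ | the whole curve |
| II | C4 holds; $Y$ is a gate | $\nu=h_t(\mu)$ | the odds ratios |
| III | C4 holds; $Y$ is not a gate | $\tilde\nu=h_t(\tilde\mu)$ | the ranking and the cross-ratios |
| IV | C3 holds; C4 fails; $R$ is unaffected | $\tilde\nu=\tilde\mu$ or $1-\tilde\mu$ | the ratios of differences |
| V | C3 holds; C4 fails; $R$ is affected | $\tilde\nu=h_t(\tilde\mu)$ or $1-h_t(\tilde\mu)$ | the ranking up to reversal and the cross-ratios |
| VI | C3 fails | none imposed | nothing (constants only) |

**Proposition 1 (net-external bias).** Under assumptions 1 and 2, the relation in Table 1 holds, for some $t>0$, in every model with $\mu,\nu\in\mathcal X$. An effect measure is preserved between $\nu$ and $\mu$ if and only if it is a function of the quantities in the last column.

**Proposition 2 (internal and total bias).** Under the same assumptions, if C1 fails, only constant measures are preserved between $\bar y$ and any one of $\nu$, $\mu$ and $\eta$. If C1 holds, Table 1 lists exactly the measures preserved between $\bar y$ and $\mu$.

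**Proposition 3 (the factual selected sample).** Under the same assumptions, suppose that C1 holds. If $R$ is unaffected or C2 holds, every measure is preserved between $\bar y$ and $\eta$. Otherwise only constants are.

The six lists in Table 1 are all different when $n\ge4$. With two treatment levels they reduce to four: everything, the odds ratio, the sign, and nothing. Proofs are in the appendices.

## Examples

**Table 2.** Here $Z$ is empty, $Y$ and the $M$ variables are binary, and C1 holds.

| Graph | Gates | Class |
|---|---|---|
| $A\to Y\to R$ | $Y$ | II |
| $A\to M\to Y$, $\;M\to R$ | $M$ | III |
| $A\to M\to Y$, $\;Y\leftarrow U\to R$ | $M,Y$ | IV |
| $A\to M\to Y$, $\;M\to R\leftarrow Y$ | $M$ | V |
| $A\to Y$, $\;Y\leftarrow U\to R$ | $Y$ | VI |
| $A\to M\to Y$, $\;M\to R$, $\;M\leftarrow U\to Y$ | $M$ | VI |

If $Y$ has three or more levels, the first graph moves to class VI.

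### Vaccine schedules

In the vaccination example of reference 1, risk aversion $V$ affects vaccination and testing, and exposure $W$ affects testing and infection. Adjusting for $V$ alone satisfies C1 but not C2.

Suppose that $A$ distinguishes no vaccine, a partial course and a full course. Suppose also that it acts only through a binary immune response $M$ that shares no causes with the other variables. The graph is then in class IV. Both risk reductions may be biased among tested people, but their ratio is correct. If infection itself prompts testing, the graph moves to class V and this guarantee is lost.

### Confounded gates

Consider the following graph, with $M_1$, $M_2$ and $Y$ binary:

$$A\to M_1\to M_2\to Y\to R,\qquad M_1\leftarrow U_1\to Y,\qquad M_2\leftarrow U_2\to R.$$

All three gates are confounded, and no single variable d-separates $A$ from $\{Y,R\}$. However, the cut graph has components $\{A,M_1,U_1,Y\}$ and $\{M_2,U_2,R\}$, and the only end is $R$. The graph is therefore in class V, and cross-ratios survive.

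## Additional results: links, cancellation and calibration

Assumptions 1 and 2 remain in force.

**Corollary 1.** Let $g$ be a continuous, strictly increasing link function. The contrast $g(x_2)-g(x_1)$ is preserved between $\bar y$ and $\mu$ if and only if C1 holds and either the graph is in class I, or it is in class II and $g$ is an affine function of the logit.

*Proof.* By Proposition 2, C1 is needed. In classes III–VI, a preserved measure is unchanged when a curve is shrunk toward a constant, whereas this nonzero contrast tends to zero. In class II, preservation means that $g(\operatorname{expit}(u+s))-g(\operatorname{expit}u)$ does not depend on $u$. For continuous $g$, this holds exactly when $g\circ\operatorname{expit}$ is affine. ∎

**Corollary 2.** A measure preserved between $\bar y$ and $\mu$ is also preserved between $\bar y$ and $\nu$, and between $\nu$ and $\mu$.

*Proof.* If C1 holds, then $\bar y=\nu$. Otherwise the measure is constant. ∎

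Thus a graph cannot guarantee zero total bias through cancellation of its two parts, on any scale.

**Corollary 3.** Suppose that C1 holds and $\bar y,\mu\in\mathcal X$. Then $\mu$ is determined by $\bar y$ together with the population mean at any one treatment level in class II, any two levels in class IV, or any three levels in classes III and V.

*Proof.* The curves are related by a tilt, a nonconstant affine map, or a nonconstant fractional-linear map, respectively. These are determined by one, two and three pairs of values. ∎

## Discussion

The two biases behave differently under a change of scale. If the rule for internal bias fails, no choice of effect measure repairs it. Net-external bias has four intermediate cases, and two of them preserve nothing unless there are at least three treatment levels. In these cases, a selected sample covering many treatments can be calibrated with population data on at most three.

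A gate is a strong substantive assumption. It must be binary in the causal mechanism, and dichotomizing a graded mediator does not create one. Cross-ratios will also be hard to estimate when the means are close together.

Our negative results concern functions of the mean curve that agree in every model. They do not rule out bounds, agreement in particular models, or corrections that use other measured variables. We have not treated covariates affected by treatment, or graphs in which no directed path from treatment to outcome avoids selection.

## Appendix S1. Preliminaries

We use two standard facts.

**(F1)** By the moralization criterion for d-separation [16], C2 holds exactly when no path joins $Y$ and $R$ in $H$ after $A$ and the arrows out of $Z$ are deleted.

**(F2)** If two nodes of a directed acyclic graph are d-connected given a set, then some distribution of binary variables that factorizes over the graph makes them dependent given that set [17]. A node with more levels can use just two, and relabeling puts the dependence in any prescribed stratum.

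**Reduction to a binary outcome.** Let $Y^*$ be the child added to a nonbinary $Y$. Its curves are those of $Y$ with values $P(Y^*=1\mid Y=y)$. By continuity, it does not matter whether these values are distinct. Hence $T$ is preserved for $Y$ exactly when $x\mapsto T(2Lx-L)$ is preserved for $Y^*$ for every $L>0$. Conditions C1 and C2 are unchanged, and so are all relations in Table 1 except that of class II. We show below that $R$ is affected in class II, which is impossible when the childless node $Y^*$ is a gate. From now on, $Y$ is binary.

**Segments.** Order the gates as $M_1,\dots,M_k$, and put $M_0=A$. Call the nondescendants of $A$ in $H$ *baseline* nodes.

Every other node of $H$ lies on a directed path from $A$ to $Y$ or $R$, and such a path contains all the gates. The proper descendants of $A$ therefore split into *segments* $S_0,\dots,S_k$. For $j<k$, the segment $S_j$ contains the nodes after $M_j$, up to and including $M_{j+1}$. The segment $S_k$ contains the nodes after $M_k$.

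A parent of a node in $S_j$ is a baseline node, a node of $S_j$, or $M_j$, since otherwise a path would skip a gate. For $j<k$, all nodes of $S_j$ are linked to $M_{j+1}$, and those of $S_0$ are also linked to $A$. Each node of $S_k$ is linked to an end.

If $R$ is unaffected, then $Y=M_k$ and $S_k$ is empty. In that case C4 implies C2, by (F1). Thus $R$ is affected in classes II and III.

**Mixtures.** Let $P_a$ be the law of $(Y(a),R(a))$ given $z$. Suppose that $P_a=(1-\lambda_a)P^0+\lambda_aP^1$, where $P^i$ has mean outcome $\mu^i$, selection probability $\rho^i>0$ and selected mean $\nu^i$. Bayes' rule gives

$$\mu=\mu^0+\lambda(\mu^1-\mu^0),\qquad \nu=\nu^0+h_t(\lambda)(\nu^1-\nu^0),\qquad t=\rho^1/\rho^0. \tag{1}$$

**Invariants.** Two curves satisfy a relation in Table 1 exactly when they share the quantities in the last column. This is immediate for classes I, II, IV and VI. For III and V, tilts preserve rankings and cross-ratios, while $x\mapsto1-x$ reverses rankings and preserves cross-ratios. Conversely, take two standardized curves with the same ranking and cross-ratios. If they have an interior entry, choose a tilt that matches it. The cross-ratios involving that entry, 0 and 1 then force all other entries to match.

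## Appendix S2. The relations in Table 1 hold

Assume C3. There is at least one gate, because otherwise $Y$ is an end linked to $A$. Given the baseline values $b$, the sequence $M_1,\dots,M_k,(Y,R)$ is a Markov chain under each intervention $a$. Since the gates are binary,

$$P_a(y,r\mid b)-P_1(y,r\mid b)=\alpha_a(b)\prod_{j=1}^{k-1}\beta_j(b)\;\tau_{yr}(b). \tag{2}$$

Here $\alpha_a$ is the change in $P(M_1=1\mid b)$ from level 1 to level $a$. The factors $\beta_j$ and $\tau_{yr}$ are the changes in $P(M_{j+1}=1\mid b)$ and $P(y,r\mid b)$ when the preceding gate is set to 1 instead of 0.

Each factor depends only on the baseline parents of its segment, except that $\tau_{yr}$ also depends on $R$ if $R$ is baseline. Given $z$, baseline nodes in different components of the cut graph are independent, because each conditional probability table involves only one component once $z$ is substituted.

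The factor $\alpha_a$ involves only the component of $A$, and each $\beta_j$ involves only one component. By C3, $\tau_{yr}$ does not involve the component of $A$. Averaging (2) therefore gives

$$P_a(y,r)-P_1(y,r)=c_a\,d_{yr}$$

for some numbers $c_a$ and $d_{yr}$. The laws $P_a$ lie on a line.

Let $P^0$ and $P^1$ be the laws at the levels where $\mu$ is smallest and largest. Then (1) holds with $\lambda=\tilde\mu$, which is the relation for class V. If $R$ is unaffected, then $t=1$, which gives class IV.

Under C4, the same independence yields

$$P_a(y,r)=\sum_m P(M_k(a)=m\mid z)\,p(y\mid m)\,s(r\mid m),$$

where $p$ and $s$ do not depend on $a$. Both values $s(1\mid m)$ are positive, since $\nu$ is not constant. So (1) also holds with $\nu^i=\mu^i=p(1\mid i)$, and the two curves have the same ranking. This gives class III. If $Y=M_k$, then $p(1\mid i)=i$, which gives class II. ∎

## Appendix S3. When only constants are preserved

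### A family of models

Take level 1 as a reference. Let $\theta$ collect the conditional probability tables of all nodes other than $A$, with $A$ set to 1. Let $\kappa_\theta$ be the part belonging to the children of $A$.

Give each level $a\ne1$ its own parameter $\omega=(\kappa,\ell,\gamma)$. Here $\kappa$ is a set of positive tables for the children of $A$, $\ell$ is a function of the parents of $A$ with values in $(0,1)$, and $\gamma\in(0,1)$. Put $\omega_\theta=(\kappa_\theta,\tfrac12,\tfrac12)$.

Each node draws its potential values independently across configurations of its parents, with one exception. At level $a\ne1$, a child of $A$ copies its corresponding level-1 value with probability $\gamma$, and otherwise draws from $\kappa$. Level $a$ is assigned with probability $\varepsilon\ell$, and we let $\varepsilon\to0$. A preserved measure agrees on the limiting curves whenever they lie in $\mathcal X$.

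In the limit, entry $a\ne1$ of each curve is a rational function of $\theta$ and that level's $\omega$. We denote these functions by $\mu,\nu,\eta,\bar y$. In particular,

$$\eta(\theta,\omega)=E[Y(a)\mid R(1)=1,z],\qquad \bar y(\theta,\omega)=\frac{E[\ell\,Y(a)\mid R(a)=1,z]}{E[\ell\mid R(a)=1,z]}.$$

Only $\bar y$ depends on $\ell$. Entry 1 is $\mu(\theta,\omega_\theta)$ for the population curve and $\nu(\theta,\omega_\theta)=\bar y(\theta,\omega_\theta)$ for the other three.

A rational function of $\theta$ that is defined and nonzero at one point, even a boundary point, is nonzero on a dense open set. We then call it *generically* nonzero. Finitely many such conditions hold simultaneously on a dense open set.

The *copy model* $\theta^p$ uses a directed path from $A$ to $Y$ that avoids $R$. The first node after $A$ is Bernoulli($p$), and later nodes on the path copy it. The remaining nodes other than $A$ are constant, with $R=1$ and $Z=z$. This model shows that all four functions generically have nonzero $\kappa$-derivative at $\omega_\theta$.

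**Lemma 1.** Let $f$ be $\bar y$ or $\nu$, and let $g$ be another of the four curves. If $\omega\mapsto(f,g)$ has Jacobian rank 2 at $\omega_\theta$ for some $\theta$, then only constants are preserved between $f$ and $g$.

*Proof.* Let $T$ be preserved, and fix $p$ and $e>0$ with $e<p<1-e$. Choose a positive generic $\theta$ near $\theta^p$. The rank is 2 at $\omega_\theta$, the value $s_1=f(\theta,\omega_\theta)$ is near $p$, and $f(\theta,\cdot)$ takes values below $e$ and above $1-e$.

Join $\omega_\theta$ by line segments to two points where it takes such values. A Jacobian minor that is nonzero at $\omega_\theta$ has finitely many zeros on each segment. Call $s$ *good* if the image of $(f,g)$ contains an open rectangle $I\times J$ with $s\in I$. By the inverse function theorem, $s_1$ is good, as are all but finitely many $s\in(e,1-e)$.

Consider the slice of vectors $x\in(e,1-e)^n$ with $x_1=s_1$. Suppose that all entries of $x$ are good, with rectangles $I_a\times J_a$. Choose $y\in\mathcal X$ with $y_a\in J_a$ for $a\ne1$ and with $y_1$ equal to entry 1 of $g$. Because the levels have separate parameters, $T(x')=T(y)$ for all $x'\in\mathcal X$ in the slice near $x$.

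The finitely many bad values divide the slice into connected rectangular cells. Since $\mathcal X$ is dense in the slice, $T$ is constant on the part of each cell that lies in $\mathcal X$. Since $s_1$ is good, the face between two adjacent cells contains points of $\mathcal X$. By continuity, the constants agree.

Letting $\theta\to\theta^p$ and then $e\to0$ shows that $T(x)$ depends only on $x_1$. Taking level 2 as the reference shows that it depends only on $x_2$. Hence it is constant. ∎

### The rank of the joint law

**Lemma 2.** If C3 fails, the law of $(Y(a),R(a))$ given $z$ generically has Jacobian rank at least 2 in the tables of the children of $A$.

*Proof.* One example with $P(Z=z)>0$ suffices. In this proof, binary variables are coded $\pm1$. Nodes given no role are constant, with unused members of $Z$ set to their values in $z$.

*Step 1: two routes through each segment.* For $j<k$, no binary node strictly between $M_j$ and $M_{j+1}$ lies on all directed paths between them, since it would be a gate. Give the intervening binary nodes capacity 1 and the others capacity 2. The max-flow min-cut theorem gives two directed paths from $M_j$ to $M_{j+1}$ that share no intervening binary node. Call them *routes*; they may share arrows.

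If $Y$ is not a gate, then $R$ is affected. The same argument, with a common sink added after $Y$ and $R$, gives routes from $M_k$ to $Y$ and to $R$ that share no binary node after $M_k$.

For each node $V\neq A$ on route $s$, choose a function $\phi_{sV}$ with mean 0 and variance 1 under the uniform distribution. Use the $\pm1$ coding at binary nodes, and orthogonal functions at a nonbinary node on both routes. Give each node after the start of the routes the table

$$p(v\mid\text{parents})=\frac1{\#\text{levels of }V}\Big\{1+\sum_{s\ni V}\epsilon_{sV}\,w_{sV}\,\phi_{sV}(v)\,\phi_{s,\mathrm{prev}}\Big\}.$$

Here $\phi_{s,\mathrm{prev}}$ is the function at the preceding node of route $s$. When that node is $A$, it is replaced by a free number $x_s\in(-1,1)$. The multipliers $w_{sV}=\pm1$ equal 1 unless specified below. The $\epsilon_{sV}$ are small and positive, with equal products along the two routes.

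Conditional expectations now multiply along each route, and the two contributions add at a gate. If $k=0$, then $E[Y]$ and $E[R]$ are nonzero multiples of $x_1$ and $x_2$, and the lemma follows. Assume from here that $k\ge1$.

*Step 2: a chain of common causes.* If $R$ is unaffected, give it a new child that copies it, and let $S_k$ consist of this child. Call each segment and each single member of $Z$ a *block*. The *basin* of a block is the set of baseline nodes outside $Z$ that have a directed path into the block passing only through such nodes.

Every arrow of the cut graph, other than those out of $A$, lies within the union of one block and its basin. Since C3 fails, there is a sequence of blocks $B_0=S_0,B_1,\dots,B_m=S_k$ in which consecutive basins meet. Choose a shortest one, so that nonconsecutive basins are disjoint.

Let $U_i$ be the last node, in a topological order, common to the basins of $B_{i-1}$ and $B_i$. Choose directed paths from $U_i$ into these two blocks. Suppose that a chosen path from $U_i$ to $B_p$ meets one from $U_j$ to $B_q$, where $p\ne q$. Then $U_i$ and $U_j$ lie in both basins, so $\{p,q\}=\{i-1,i\}=\{j-1,j\}$. Thus $i=j$, and the meeting point is $U_i$ itself. Also, no $U_j$ lies on a chosen path from a different $U_i$, since $U_i$ would then belong to nonconsecutive basins.

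Extend each path that enters a segment until it first reaches a route. If $Y$ is a gate, extend the path into $S_k$ to $R$, or end it at the added copy of $R$. Let the $U_i$ be independent fair signs, copied along these paths. If the two paths into one block meet, merge them and carry the product of the two signs from there on.

A sign that reaches a route node multiplies $w_{sV}$ for one route through that node. A block $B_i$ that belongs to $Z$ takes its value in $z$ exactly when $U_i=U_{i+1}$. If $Y$ is a gate, then $R=U_m$.

*Step 3: calculation.* Up to nonzero constants and the naming of routes, the following hold given the signs.

- The mean of $M_1$ is $x_1+x_2U_1$.
- A middle segment outside the chain transmits the mean of its preceding gate unchanged.
- A middle segment $B_i$ multiplies this mean by $1+U_iU_{i+1}$ or by $U_i+U_{i+1}$.
- If $Y$ is not a gate, the last segment multiplies it by 1 for one of $Y,R$ and by $U_m$ for the other.

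Consider the moments $(E[Y\mid z],E[R\mid z])$ if $Y$ is not a gate, and $(E[Y\mid z],E[YR\mid z])$ if it is. Only terms with $U_1=\dots=U_m=u$ contribute. For some integer $q$, the two moments are therefore nonzero multiples, in some order, of

$$\sum_{u=\pm1}u^q(x_1+x_2u)\qquad\text{and}\qquad\sum_{u=\pm1}u^{q+1}(x_1+x_2u).$$

These are $2x_1$ and $2x_2$, in some order. The numbers $x_1,x_2$ enter only the tables of the children of $A$, so the rank is at least 2. ∎

### Proof of Proposition 1 for class VI

Let $\rho=P(R(a)=1\mid z)$, and let $\nu'$ be the mean of $Y(a)$ given $R(a)=0$ and $z$. Then

$$\mu=\rho\nu+(1-\rho)\nu'. \tag{3}$$

Because C2 fails, (F2) shows that $\nu\ne\nu'$ generically.

Suppose that $(\nu,\mu)$ always has rank at most 1 in $\kappa$. Exchanging the labels of $R$ gives the same statement for $(\nu',\mu)$. Generically $d\mu\ne0$, so $d\nu$ and $d\nu'$ are multiples of $d\mu$. By (3), so is $d\rho$. But $(\rho,\nu,\nu')$ determines the law of $(Y(a),R(a))$, and this contradicts Lemma 2. Hence the rank is 2 somewhere, and Lemma 1 applies. ∎

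### Proof of Proposition 2

Suppose that C1 fails. Apply (F2) to $G(a)$, in which the random node $A$ has no children. This gives a $\theta$ and a function $\ell^*$ of the parents of $A$ with

$$\operatorname{Cov}(Y(a),\ell^*\mid R(a)=1,z)\ne0.$$

At $\omega_\theta$, the derivative of $\bar y$ in the direction $\ell^*$ is twice this covariance. The other three curves do not depend on $\ell$, and each generically has nonzero $\kappa$-derivative. Each pair therefore generically has rank 2, and Lemma 1 applies.

If C1 holds, then $\bar y=\nu$ and the claim is Proposition 1. ∎

### Proof of Proposition 3

The positive statement is from reference 1. Suppose that $R$ is affected and C2 fails. By Lemma 1, it suffices to show that $(\bar y,\eta)$ generically has rank 2 at $\omega_\theta$.

First suppose that some child of $A$ is an ancestor of both $Y$ and $R$. Make that child a fair coin, copy it along a directed tree to $Y$ and $R$, and hold the other nodes except $A$ constant, with $Z=z$. At $\kappa=\kappa_\theta$, this gives $\eta=(1+\gamma)/2$. So $\partial_\gamma\eta\ne0$ generically. At $\omega_\theta$ we always have $\partial_\gamma\bar y=0$, while generically $\partial_\kappa\bar y\ne0$. The rank is 2.

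Otherwise, vary only the tables of those children of $A$ that are ancestors of $R$. This changes neither $\mu$ nor $\eta$. Copying along a path to $R$ shows that it generically changes $\rho$. If the corresponding derivative of $\nu$ were always zero, relabeling $R$ would show the same for $\nu'$. Equation (3) would then give $(\nu-\nu')\,d\rho=0$, which is generically false.

Since $\bar y=\nu$ when $\ell$ is constant, some direction changes $\bar y$ but not $\eta$. Generically $\partial_\kappa\eta\ne0$, so the rank is again 2. ∎

## Appendix S4. Nothing else is preserved in classes II–V

Let $T$ be preserved between $\nu$ and $\mu$. We show that $T$ agrees on any two curves that satisfy the relation for the class.

**Step 1: $R$ is affected and $Y$ is a gate.** Take a directed path from $A$ through $Y$ to $R$. Make its first node after $A$ Bernoulli($\mu_a$), copy this value along the path, and let $R$ depend on it through arbitrary positive probabilities. This realizes $\nu=h_t(\mu)$ for every $\mu$ and $t$. Thus $T$ is invariant under tilts, which settles class II.

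**Step 2: $R$ is affected, a gate exists, and $Y$ is not a gate.** Take a directed path from $A$ to $Y$ that avoids $R$, and one from $A$ to $R$ that avoids $Y$. Their last common node is not $A$, $Y$ or $R$. Copy a Bernoulli($\lambda_a$) variable to that node and down both branches, and let $Y$ and $R$ depend on it separately.

By (1), $T$ is invariant under

$$x\mapsto l+(u-l)\,h_t\!\left(\frac{x-l}{u-l}\right)$$

for every interval $[l,u]\subseteq[0,1]$ containing the entries of $x$. Three choices of interval suffice:

- $[\min x,\max x]$ applies any tilt to $\tilde x$ and fixes the extremes.
- $[0,\max x]$ moves the minimum anywhere in $(0,\max x)$.
- $[\min x,1]$ moves the maximum anywhere in $(\min x,1)$.

The last two operations change $\tilde x$ by an increasing fractional-linear map fixing 0 and 1. Such a map is a tilt, so the first operation can undo it. Hence $T(x)=T(x')$ whenever $\tilde x'$ is a tilt of $\tilde x$. This settles class III.

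**Step 3: class IV, and class V when $Y$ is not a gate.** Let $j$ be the least index such that a node of $S_j$ is linked to an end. Such an index exists because C4 fails, and $j\ge1$ because C3 holds.

Form $G'$ from $H$ by deleting $A$, the nodes of $S_0,\dots,S_{j-1}$ other than $M_j$, and the arrows into $M_j$. Regard $M_j$ as a two-level treatment. Assumptions 1 and 2 hold in $G'$, and its gates are $M_{j+1},\dots,M_k$.

Each node linked to an end has a directed path, within its component, to an end, a member of $Z$, or one of these remaining gates. These components therefore survive in the cut graph of $G'$. It follows that $G'$ is in class VI:

- If $j<k$, the new treatment is linked through $S_j$ to an end, so C3 fails. If $R$ is affected, $M_k$ is an ancestor of both $Y$ and $R$. If it is unaffected, $R$ is linked to $S_j$, whose nodes are ancestors of $Y$. In either case C2 fails, by (F1).
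- If $j=k$, then $G'$ has no gates, so C3 fails. The failure of C4 in $G$ now means that $Y$ and $R$ are linked, so C2 fails too.

Fix a standardized curve $\lambda$ with distinct entries, and define the two-level effect measure

$$T_\lambda(p_0,p_1)=T\big(p_0+\lambda(p_1-p_0)\big).$$

Any model on $G'$ extends to $G$ by randomizing $A$ and copying an independent Bernoulli($\lambda_a$) variable along a path to $M_j$. The resulting curves are given by (1). In class IV, $t=1$. In class V, Step 2 lets us remove the tilt without changing $T$.

Thus $T_\lambda$ is preserved in $G'$, and by the result for class VI it is constant. This says that $T$ is invariant under all nonconstant affine maps between curves in $\mathcal X$, including decreasing ones. That settles class IV and, together with Step 2, this part of class V.

**Step 4: class V when $Y$ is a gate.** Here $R$ is linked to a gate by a path that avoids $A$. Delete the arrows out of $Y$. In the resulting subgraph $R$ is unaffected, and C2 fails by (F1). The subgraph is therefore in class IV or VI. Its models are models on $G$, so $T$ is affine invariant. By Step 1, $T$ is also invariant under tilts.

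Write $T(x)=\widetilde T(\tilde x)$, where $\widetilde T$ is continuous. For $0<e<\tfrac12$, the two invariances give

$$T(x)=T\big(h_t(e+(1-2e)\tilde x)\big).$$

As $e\to0$, the standardization of the curve on the right tends to $h_t(\tilde x)$. Hence $\widetilde T(\tilde x)=\widetilde T(h_t(\tilde x))$. Together with affine invariance, this settles class V and completes the proof of Proposition 1. ∎
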